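# Edge Directionality Makes Effective Homophily Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

The *effective homophily* of a graph is the largest node homophily seen at any hop. It was introduced to explain why Graph Neural Networks (GNNs) benefit from edge direction. However, it was evaluated on the first two hops only, and it is natural to ask how many more are needed. In this paper, we show that no computable number of hops is enough. Two hops suffice on regular directed graphs, and on undirected graphs effective homophily can be computed to any precision in polynomial time. Yet once *a single edge* is deleted from a regular directed graph, no algorithm can tell whether it is near chance level or near 1. This holds for strongly connected graphs of bounded degree with balanced classes, with or without GCN normalization. It is also undecidable whether direction raises or lowers effective homophily. For mean aggregation, we prove computability on strongly connected graphs, and show that one source and one sink destroy it.

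## 1 Introduction

Rossi et al. [1] showed that aggregating separately over incoming and outgoing edges brings large gains on heterophilic graphs. Their explanation is that a deep directed GNN has access to every product of the adjacency matrix $\mathbf A$ and its transpose, and that some of these products are far more homophilic than $\mathbf A$. The best homophily among them is the *effective homophily*.

For reasons of cost, they evaluate this quantity on products of at most two factors. They also leave open which graphs have a higher effective homophily than their undirected versions. Both points lead to a question that, to our knowledge, has not been asked: *how far must one look to find the most homophilic hop, and can its homophily be computed at all?*

The key finding of this paper is that it cannot, and that the obstruction comes from edge direction.

**Contributions.** We prove the following.

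- Two hops determine the effective homophily of a regular directed graph, and undirected graphs admit a polynomial-time algorithm (see Section 3).
- For regular directed graphs with one edge deleted, it is *undecidable whether effective homophily is near chance or near perfect* (see Section 4).
- It is undecidable whether direction increases or decreases effective homophily. Hence the question left open in [1] has no answer that is both complete and checkable (see Section 4.1).
- Under mean aggregation, effective homophily is computable on strongly connected graphs, but not on graphs with one source and one sink (see Section 4.2).

## 2 Background

Let $G=(V,E)$ be a directed graph with $n$ nodes, $m$ edges and labels $y_i\in\{1,\dots,C\}$. The diagonal matrices $\mathbf D_\to,\mathbf D_\leftarrow$ hold the out-degrees $d_i^\to$ and in-degrees $d_i^\leftarrow$. Negative powers of a zero degree are read as zero. The graph is *$d$-regular* if all these degrees equal $d$, and *oriented* if it has no loops or bidirectional edges. Its undirected version has adjacency matrix $\mathbf A_u$, which equals $\mathbf A+\mathbf A^\top$ when $G$ is oriented.

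### 2.1 Effective Homophily

For a nonnegative matrix $\mathbf W$, the weighted node homophily of [1] is

$$
h(\mathbf W)=\frac1n\sum_i h_i(\mathbf W),\qquad h_i(\mathbf W)=\frac{\sum_{j:\,y_j=y_i}w_{ij}}{\sum_j w_{ij}}.
$$

A zero row may be given any value in $[0,1]$ without affecting our results. We consider the three pairs of message-passing matrices used in [1]:

- **sum:** $\mathbf A$ and $\mathbf A^\top$;
- **GCN:** $\mathbf S=\mathbf D_\to^{-1/2}\mathbf A\mathbf D_\leftarrow^{-1/2}$ and $\mathbf S^\top$;
- **mean:** $\mathbf P_\to=\mathbf D_\to^{-1}\mathbf A$ and $\mathbf P_\leftarrow=\mathbf D_\leftarrow^{-1}\mathbf A^\top$.

A *$k$-hop matrix* is a product of $k\ge1$ factors from one pair. Its entries are total weights of walks that follow a prescribed pattern of forward and backward steps. The effective homophily $h^{\rm eff}$ is the supremum of $h$ over all hop matrices. Unless stated otherwise we use sum aggregation, as in the original definition. For the undirected version we write $h_u^{\rm eff}=\sup_{k\ge1}h(\mathbf A_u^k)$.

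### 2.2 Probabilistic Automata

An *automaton* consists of two row-stochastic matrices $\mathbf M_1,\mathbf M_2$ with entries in $\{0,\frac12,1\}$ and two distinct states $s,f$. A word $\omega=a_1\cdots a_k$ over $\{1,2\}$ has matrix $\mathbf M_\omega=\mathbf M_{a_1}\cdots\mathbf M_{a_k}$ and acceptance probability $p(\omega)=\mathbf e_s^\top\mathbf M_\omega\mathbf e_f$. We call the automaton *positive* if $p(\omega)>\frac12$ for some word, and *negative* otherwise.

**Theorem 2.1** (Condon and Lipton [2], in the form of Rote [3, Theorem 1]). *It is undecidable whether an automaton is positive.*

## 3 When Effective Homophily Is Easy

In this section we treat two tractable cases. Proofs are in Appendix B.

**Regular graphs.** In the heterophilic datasets of [1], the most homophilic matrices reported are $\mathbf A\mathbf A^\top$ and $\mathbf A^\top\mathbf A$. On a regular graph, no longer hop can improve on both.

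**Theorem 3.1.** *On a regular directed graph, $h^{\rm eff}=\max\{h(\mathbf A),h(\mathbf A\mathbf A^\top),h(\mathbf A^\top\mathbf A)\}$.*

We derive this from a statement about all directed graphs (Theorem B.1). It concerns a degree-weighted variant of $h$ that is always maximized within two hops, and for which the direction of an oriented graph never hurts.

**Undirected graphs.** Without direction, all hops can be handled whatever the degrees are.

**Theorem 3.2.** *On undirected graphs without isolated nodes, $h_u^{\rm eff}$ can be computed to additive error $\varepsilon$ in time polynomial in $n$ and $\log(1/\varepsilon)$.*

## 4 Effective Homophily of Directed Graphs

We now show that Theorem 3.1 fails completely after the smallest possible change to the graph. Formal statements and proofs for this section are in Appendix A, except for Theorem 4.3, which is proved in Appendix B.

**Theorem 4.1** (Informal). *For every $C\ge2$ and small $\varepsilon>0$ there is a degree $d$ for which no algorithm distinguishes*

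$$
h^{\rm eff}\le \frac1C+\varepsilon\qquad\text{from}\qquad h^{\rm eff}\ge1-\varepsilon
$$

*on $d$-regular graphs with one edge deleted. This holds for sum and GCN aggregation, on strongly connected oriented graphs with $C$ classes of equal size.*

Here $1/C$ is the chance level. The theorem also answers the question of depth. For every computable function $K$, some graph has $h^{\rm eff}\ge1-\varepsilon$ although all hops of length at most $K(n)$ have homophily at most $1/C+\varepsilon$. Otherwise, inspecting those hops would distinguish the two cases.

**Why transposes are an obstacle.** Undecidability proofs for matrix products usually choose the generators independently. Here one generator determines the other, which can make a problem trivial. For example, boundedness of all products of two matrices is undecidable [4], but for the pair $\mathbf M,\mathbf M^\top$ it just says $\|\mathbf M\|_2\le1$. A reduction must extract several letters from one matrix, and must stay correct when the simulation is run backwards at arbitrary moments.

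**One missing edge acts as a filter.** We encode letters by directed cycles of different lengths through a common hub. Walking the right number of steps brings exactly one cycle back to the hub. We then step twice backward and twice forward, many times over. This preserves the weight at the end of the hub, while all other weight drains away because of the missing edge.

**Decoys control reversals.** The automaton runs on edges that preserve the class. Beside it we run decoys on edges that randomize the class. Each reversal from forward to backward multiplies the weight of the decoys by enough to offset whatever the automaton gains from it. The class-preserving walks can then dominate only if the automaton is positive.

### 4.1 The Gain from Direction

**Toy example.** Direction can lower effective homophily. Let $F$ have nodes $(t,c,z)\in\{0,1\}\times\{1,2\}\times\mathbb Z_{100}$, with label $c$, and two kinds of edges:

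$$
(0,c,z)\to(1,c,z+j)\quad(1\le j\le98),\qquad (1,c,z)\to(0,c',z+1)\quad(c'=1,2).
$$

Then $h(\mathbf A_u)=0.99$. In a directed hop, the pattern and the initial value of $t$ determine the kind of every step. A step of the first kind preserves the class, and a step of the second kind makes it uniform. For half of the nodes the very first step is of the second kind. Hence every hop matrix of $F$ has homophily $\frac12$ or $\frac34$.

Combining $F$ with Theorem 4.1 shows that the sign of the gain cannot be determined.

**Theorem 4.2** (Informal). *On oriented graphs with two balanced classes and $0.69\le h_u^{\rm eff}\le0.71$, no algorithm distinguishes $h^{\rm eff}\le0.61$ from $h^{\rm eff}\ge0.79$.*

### 4.2 Mean Aggregation

Mean aggregation on a strongly connected graph loses no weight, so the filter is unavailable. In fact no reduction can work there.

**Theorem 4.3.** *Under mean aggregation, the effective homophily of a strongly connected graph is computable to any given additive error.*

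The hypothesis cannot be dropped. To *cut* an edge $u\to v$ is to replace it by $u\to v'$ and $u'\to v$, where $v'$ is a new sink and $u'$ a new source.

**Theorem 4.4** (Informal). *Under mean aggregation, the gap problem of Theorem 4.1 is undecidable on $d$-regular graphs with one edge cut.*

## 5 Related Work

**Homophily in directed graphs.** Similarity at the second hop was studied in [5, 6]. Sun et al. [7] use directed 2-hop patterns to choose between directed and undirected models. Mironov and Prokhorenkova [8] prove that a list of axioms for homophily measures cannot be met on directed graphs, and Apollonio et al. [9] prove that maximizing homophily over labelings is NP-complete. These results concern a fixed number of hops. We know of no earlier algorithm or hardness result for the supremum over all hops.

**Undecidability for matrix products.** Emptiness of probabilistic automata was shown undecidable by Nasu and Honda [10], and with a probability gap in [2]. Rote [3] gives a history and sharper forms. Our restart letter, which turns acceptance above a threshold into exponential growth, is due to Blondel and Tsitsiklis [4]. Encoding several relations by paths in one digraph is familiar from Feder and Vardi [11]. The new ingredients here are the one-edge filter and the decoys.

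**Products of stochastic matrices.** Lemma B.2 adapts an argument of Lorenz [12] for matrices with positive diagonal and symmetric zero pattern, which $\mathbf P_\to$ and $\mathbf P_\leftarrow$ need not have. Factorization forests [13] were applied to probabilistic automata in [14]. Chatterjee et al. [15] approximate values when all long products mix. That condition can fail here, even for the powers of $\mathbf P_\to\mathbf P_\leftarrow$.

## 6 Conclusion

We showed that effective homophily is easy to compute on undirected graphs and on regular directed graphs, and impossible to approximate one edge away from regularity. Whether direction increases it is also undecidable. A reported value for a general directed graph should therefore be read as a lower bound tied to a stated depth.

**Limitations.** Our results are worst-case, and the hard instances use hops far deeper than any practical network. They do not contradict the 2-hop measurements of [1], and we report no experiments. They also leave room for useful *sufficient* conditions under which direction helps. Finally, the algorithm of Theorem 4.3 is very inefficient, and we do not determine the complexity of that case.

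## References

[1] E. Rossi, B. Charpentier, F. Di Giovanni, F. Frasca, S. Günnemann, M. Bronstein. Edge directionality improves learning on heterophilic graphs. arXiv:2305.10498, 2023.

[2] A. Condon, R. J. Lipton. On the complexity of space bounded interactive proofs. *FOCS*, 1989.

[3] G. Rote. Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035, 2024.

[4] V. D. Blondel, J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems & Control Letters*, 2000.

[5] K. M. Altenburger, J. Ugander. Monophily in social networks introduces similarity among friends-of-friends. *Nature Human Behaviour*, 2018.

[6] J. Zhu et al. Beyond homophily in graph neural networks: Current limitations and effective designs. *NeurIPS*, 2020.

[7] H. Sun et al. Breaking the entanglement of homophily and heterophily in semi-supervised node classification. arXiv:2312.04111, 2023.

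[8] M. Mironov, L. Prokhorenkova. Revisiting graph homophily measures. arXiv:2412.09663, 2024.

[9] N. Apollonio, P. G. Franciosa, D. Santoni. Network homophily via tail inequalities. arXiv:2208.01914, 2022.

[10] M. Nasu, N. Honda. Mappings induced by PGSM-mappings and some recursively unsolvable problems of finite probabilistic automata. *Information and Control*, 1969.

[11] T. Feder, M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM Journal on Computing*, 1998.

[12] J. Lorenz. A stabilization theorem for dynamics of continuous opinions. *Physica A*, 2005.

[13] I. Simon. Factorization forests of finite height. *Theoretical Computer Science*, 1990.

[14] N. Fijalkow, H. Gimbert, Y. Oualhadj. Deciding the value 1 problem for probabilistic leaktight automata. *LICS*, 2012.

[15] K. Chatterjee, D. Lurie, R. Saona, B. Ziliotto. Uniform value and decidability in ergodic blind stochastic games. arXiv:2405.12583, 2024.

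[16] K. Mahler. An inequality for the discriminant of a polynomial. *Michigan Mathematical Journal*, 1964.

## A Analysis of Uncomputability

Fix $C\ge2$ and a rational $0<\varepsilon<\frac14$, and set

$$
R=\lceil7/\varepsilon\rceil,\qquad b=64R^2,\qquad d=RCb.
$$

We begin with the formal version of Theorem 4.1, from which undecidability follows by Theorem 2.1.

**Theorem A.1.** *From an automaton one can compute an oriented $d$-regular graph $G$ with $C$ classes of equal size, and an edge whose deletion leaves a strongly connected graph $G^-$, such that the following hold for both sum and GCN aggregation.*

1. *$h^{\rm eff}(G)\le1/C+\varepsilon$.*
2. *If the automaton is negative, then $h^{\rm eff}(G^-)\le1/C+\varepsilon$.*
3. *If the automaton is positive, then $h^{\rm eff}(G^-)\ge1-\varepsilon$.*
4. *In $G^-$, every hop matrix has homophily at least $1/C-\varepsilon$, and $|h(\mathbf A_u^k)-1/C|\le\varepsilon$ for all $k\ge1$.*

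### A.1 The Construction

**Thin matrices.** Call a row-stochastic matrix *thin* if its entries lie in $\{0,\frac12,1\}$ and its column sums are at most 2.

Each $\mathbf M_a$ is the average of the matrices of two maps $\varphi_{a,0},\varphi_{a,1}$. Add a bit to the state, and let letter $a$ first resample the bit $\beta$ and then send $(q,\beta)$ to $(\varphi_{a,\beta}(q),0)$. With start state $(s,0)$ and final state $(f,0)$, this preserves $p$. We keep the old notation for the new automaton, call its state set $Q$, and put

$$
\mathbf M_3=\mathbf 1\mathbf e_s^\top,\qquad \boldsymbol\Delta=2\mathbf e_f\mathbf e_f^\top,\qquad \mathbf N=\begin{pmatrix}1&4\\0&0\end{pmatrix}.
$$

Resampling the bit is thin. Every self-map of a finite set is a composition of permutations and maps that merge just two points, and these are thin too. So each of $\mathbf M_1,\mathbf M_2,\mathbf M_3$ is a product of thin matrices.

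**The skeleton.** This is a directed graph with three parts.

- The *hub* is a path $o_0\to o_1\to o_2$.
- Three internally disjoint directed paths, the *petals*, lead from $o_2$ to $o_0$. Petal $a$ and the hub form a cycle of length $\ell_a=\ell+a$, where $\ell\ge3$.
- A complete $b$-ary tree of depth $L\ge\ell_3$ is directed towards its root. An *entry edge* leads from the root to $o_0$.

The petal edges and the entry edge are called *active*. Take $\ell$ large enough that, after padding with identities, the edges $e$ of petal $a$ can carry thin matrices $\mathbf Y_e$ with product $\mathbf M_a$. We let the first edge of petal 3 carry the identity. The entry edge carries the row $\mathbf Y_e=\mathbf e_s^\top$. Put $\mathbf X_e=\mathbf Y_e$, except that $\mathbf X_e=\boldsymbol\Delta$ on the first edge of petal 3.

**The core.** We build two weighted graphs over the skeleton, and call their nodes *types*. In both, each tree node gives one type, tree edges have weight $1/b$, and hub edges carry identity matrices.

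- In the *signal*, the types over each non-tree node are indexed by $Q$. An active edge carries the weights $\mathbf X_e/32$.
- In a *decoy*, they are indexed by $Q\times\{1,2\}$. An active edge carries $(\mathbf Y_e\otimes\mathbf N)/32$, with only the first row of $\mathbf N$ used on the entry edge.

The *core* consists of the signal and $R$ decoys, which share the leaves of the tree and are otherwise disjoint. We call the leaves *probes*.

All weights are multiples of $1/b$. Active edges contribute at most $28/32$ to the in-weight or out-weight of any type. Thus the out-weight is 1 over $o_0$ and $o_1$, and less than 1 elsewhere. The in-weight is 1 over $o_1$, over $o_2$ and at internal tree types, and less than 1 elsewhere.

**Padding.** We complete the weights to a doubly stochastic matrix $\mathbf B$ in three steps.

1. Give each probe a loop, and an edge to the next probe in a cyclic order, both of weight $1/b$.
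2. For each non-tree type $t$ of the core and each unit $1/b$ of its missing in-weight, add a *delay path* from a probe through new types $g_0,\dots,g_L$ to $t$. Its edges have weight $1/b$, and each $g_j$ has a loop of weight $1-1/b$. Different delay paths start at different probes.
3. Now only probes lack in-weight. The total missing in-weight equals the total missing out-weight, so we can send all missing out-weight to probes, in multiples of $1/b$.

No padding edge is parallel to a core edge. There are $b^L$ probes and at most $(R+1)b^L/(b-1)\le b^L/(2R)$ internal tree types. For a fixed automaton there are $O(L)$ other types. We choose $L$ so large that there are enough probes for step 2, and that *at most a fraction $1/R$ of the types are not probes*.

**The graph.** The nodes of $G$ are triples $(t,c,z)$, where $t$ is a type, $c$ is the label and $z\in\mathbb Z_{2d+1}$. A signal edge $t\to t'$ gives the edges

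$$
(t,c,z)\to(t',c,z+j),\qquad 1\le j\le dB_{tt'},
$$

which we also call signal edges. Every other edge $t\to t'$ gives

$$
(t,c,z)\to(t',c',z+j),\qquad 1\le c'\le C,\quad 1\le j\le dB_{tt'}/C.
$$

Here $dB_{tt'}/C$ is an integer of size at least $R$. A node of type $t$ has $dB_{tt'}$ out-neighbours and $dB_{t't}$ in-neighbours of type $t'$, so $G$ is $d$-regular. All offsets lie in $\{1,\dots,d\}$, so $G$ is oriented.

Finally, fix a delay type $g$. We obtain $G^-$ by deleting the edge from $u=(g,1,0)$ to $v=(g,1,2)$.

Since $h$ is invariant under scaling, we can treat both aggregations together. Until Section A.4, $\mathbf S$ denotes either $\mathbf A/d$ or the GCN matrix of $G^-$. In both cases every edge coming from the core has weight $1/d$. Total weights of walks along core edges can therefore be computed on types, using $\mathbf B$.

### A.2 Upper Bounds

Fix a probe node $i$ and a hop matrix $\mathbf W$. Let $\sigma$ be the fraction of the weight in row $i$ that comes from walks using only signal edges.

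**Lemma A.2.** *We have $\frac1C-\frac1R\le h_i(\mathbf W)\le\frac1C+\frac1R+\sigma$. The same holds for the matrices $\mathbf A_u^k$ of $G^-$, and for the hop matrices of $G$.*

*Proof.* Walks using only signal edges end in class $y_i$. Group the other walks by their initial segment before the last non-signal step, and by the type $t$ that this step reaches.

In $G$, this step has $\nu\ge R$ possible endpoints in each class. In $G^-$ their weights are equal, except that at most one is multiplied by a factor in $[0,2]$. The rest of the walk preserves the class, and its total weight depends only on $t$. So the share of each class in the weight of the group lies between $\frac{\nu-1}{C\nu+1}$ and $\frac{\nu+1}{C\nu-1}$. Both are within $1/\nu\le1/R$ of $1/C$, which gives the bounds.

The same grouping applies in $G$. It also applies to $\mathbf A_u^k$, which is the sum of all $k$-hop matrices of sum aggregation. ∎

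**Lemma A.3.** *If the automaton is negative, then $\sigma\le4/R$ for every hop matrix.*

*Proof.* Contract the hub and the tree of the skeleton to one node each, so that only active edges remain. For a directed walk in this graph, let $\mathbf X$ and $\mathbf Y$ be the products of the $\mathbf X_e$ and of the $\mathbf Y_e$ along it. We claim that, entrywise,

$$
\mathbf X\le4\mathbf Y. \tag{1}
$$

Write $\mathbf X=\mathbf Z_0\boldsymbol\Delta\mathbf Z_1\cdots\boldsymbol\Delta\mathbf Z_k$ and $\mathbf Y=\mathbf Z_0\cdots\mathbf Z_k$. Between two occurrences of $\boldsymbol\Delta$, the walk completes petal 3 and then traverses whole petals numbered 1 or 2. So $\mathbf Z_j=\mathbf 1\mathbf e_s^\top\mathbf M_{\omega_j}$ for $0<j<k$, where $\omega_j$ is a word over $\{1,2\}$. For $0<j<k-1$ this gives

$$
\mathbf Z_j\boldsymbol\Delta\mathbf Z_{j+1}=2p(\omega_j)\,\mathbf Z_j\mathbf Z_{j+1}\le\mathbf Z_j\mathbf Z_{j+1}.
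$$

We can thus remove every $\boldsymbol\Delta$ except the first and the last. Each of these is at most $2\mathbf I$, which proves (1).

Now fix any walk $\gamma$ in the skeleton that starts at the given leaf and follows the pattern of $\mathbf W$. Discard its tree and hub steps, and split its active steps into $r$ maximal runs of constant direction. Suppose $r\ge1$. The first run is forward, and each run is a directed walk of the contracted graph or the reverse of one. The lifts of $\gamma$ to the signal and to one decoy have total weights

$$
\kappa\,\mathbf X^{(1)}\mathbf X^{(2)\top}\mathbf X^{(3)}\cdots\mathbf 1
\qquad\text{and}\qquad
\kappa\eta\,\mathbf Y^{(1)}\mathbf Y^{(2)\top}\mathbf Y^{(3)}\cdots\mathbf 1 .
$$

Here the superscripts index the runs, $\kappa$ collects the factors $1/b$ and $1/32$, and $\eta$ is the corresponding scalar formed from the factors $\mathbf N$ and $\mathbf N^\top$.

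To bound $\eta$ from below, keep the coordinate in $\{1,2\}$ equal to 1, except where a forward run is followed by a backward run, where we set it to 2. Such a turn occurs at the head of an active edge, hence outside the tree. There are $\lfloor r/2\rfloor$ such turns, and each contributes $N_{12}^2=16$. Hence

$$
\eta\ge16^{\lfloor r/2\rfloor}\ge4^{r-1}.
$$

Applying (1) to each of the $r$ runs, the signal weight is at most 4 times the decoy weight. If $r=0$, the two weights are equal. Summing over $\gamma$ and over the $R$ edge-disjoint decoys gives $\sigma\le4/R$. ∎

### A.3 The Filter and the Simulation

For $j\in\{0,1,2\}$, a *$j$-cell* is the set of nodes with a given signal type over $o_j$ and a given class, or the set of all nodes with a given decoy type over $o_j$. The hub edges form $d$-regular bipartite graphs from each 0-cell to a 1-cell, and from each 1-cell to a 2-cell. Let $V_*$ be the set of nodes outside the 1-cells and 2-cells. Call two nodes *siblings* if they share an in-neighbour.

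**Lemma A.4.** *In $G^-$, the connected components of the sibling relation are the 1-cells, the 2-cells and $V_*$. Moreover, $G^-$ is strongly connected.*

*Proof.* In $G$, the node $(g,2,0)$ has the same out-neighbours as $u$. So the deletion does not change the sibling relation, and we may work in $G$.

The nodes $(t,c,z)$ and $(t,c,z+1)$ are always siblings. If a non-signal edge enters $t$, then all nodes of type $t$ are connected. The in-neighbours of a 1-cell or 2-cell have no out-neighbours outside that cell. Hence these cells are components.

If two types have a common in-neighbour type, their nodes of any given class are connected. Step 1 of the padding therefore connects all probe nodes. Consecutive types on a delay path have a common in-neighbour, because the earlier one has a loop. This connects the probes to all delay types, and to all types over $o_0$ or inside a petal. Finally, an internal tree type has a child that also has an edge to a probe. So $V_*$ is a component.

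It follows that $G$ is weakly connected. Being regular, it is strongly connected. The deleted edge can be replaced by the path through $(g,1,1)$, so $G^-$ is strongly connected too. ∎

**Lemma A.5.** *As $T\to\infty$, the hop matrices $\big((\mathbf S^\top)^2\mathbf S^2\big)^T$ converge to the orthogonal projection $\boldsymbol\Pi$ onto the span of the indicators of the 2-cells.*

*Proof.* Write $\mathbf S=\mathbf D_1^{-1/2}\mathbf A\mathbf D_2^{-1/2}$, where $(\mathbf D_1,\mathbf D_2)$ is $(d\mathbf I,d\mathbf I)$ or $(\mathbf D_\to,\mathbf D_\leftarrow)$. For $\boldsymbol\phi=\mathbf D_2^{-1/2}\mathbf x$, Cauchy–Schwarz gives

$$
\|\mathbf S\mathbf x\|^2=\sum_i\frac1{(\mathbf D_1)_{ii}}\Big(\sum_{j:\,i\to j}\phi_j\Big)^2\le\sum_jd_j^\leftarrow\phi_j^2\le\|\mathbf x\|^2. \tag{2}
$$

So $(\mathbf S^\top)^2\mathbf S^2$ is symmetric with spectrum in $[0,1]$. Its powers converge to the projection onto $\{\mathbf x:\|\mathbf S^2\mathbf x\|=\|\mathbf x\|\}$. This space contains the indicator of each 2-cell, which $\mathbf S^2$ maps to the indicator of a 0-cell of the same size.

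Conversely, let $\mathbf x$ lie in this space. Equality holds in (2) for both $\mathbf x$ and $\mathbf S\mathbf x$. So $\boldsymbol\phi$ and $\boldsymbol\psi=\mathbf D_2^{-1/2}\mathbf S\mathbf x$ are constant on each sibling component. Let $\lambda$ be the value of $\boldsymbol\phi$ on $V_*$. Then $\boldsymbol\psi$ equals $\lambda$ at probe nodes, and hence on all of $V_*$.

- For sum aggregation, $d_v^\leftarrow=d-1$, so equality in the last step of (2) forces $\lambda=\phi_v=0$.
- For GCN aggregation, $\lambda=\psi_u=\lambda\sqrt{(d-1)/d}$, so again $\lambda=0$.

Thus $\mathbf x$ and $\mathbf S\mathbf x$ vanish on $V_*$. Since $V_*$ contains the 0-cells, $\mathbf x$ also vanishes on the 1-cells. It is therefore a combination of indicators of 2-cells. ∎

**Lemma A.6.** *If the automaton is positive, then $h^{\rm eff}(G^-)\ge1-1/R$.*

*Proof.* Consider a directed walk that starts at a core type and ends over $o_2$. If it uses a padding edge, the first such edge enters a probe or a type $g_0$. From there the walk needs at least $L+1$ steps to reach a type over $o_0$ or inside a petal, and at least two more to arrive over $o_2$. So *such walks of length at most $L+3$ use only core edges*.

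In the skeleton, the only directed walk of length $L+3$ from a given leaf to $o_2$ is the direct one. Since $2\ell_1>\ell_3$, the only closed directed walk of length $\ell_a$ at $o_2$ goes once through petal $a$.

Right multiplication by $\boldsymbol\Pi$ erases the entries of a row vector outside the 2-cells, and preserves its total mass on each 2-cell. Let $i$ be a probe node. Up to a common positive factor, row $i$ of $\mathbf S^{L+3}\boldsymbol\Pi$ therefore has masses $\mathbf e_s^\top$ on the signal types over $o_2$, all in class $y_i$, and masses $\mathbf e_s^\top\otimes(1,4)$ in each decoy.

Put $\mathbf U_a=\mathbf S^{\ell_a}\boldsymbol\Pi$. Again up to a common positive factor, $\mathbf U_a$ multiplies the signal masses by $\mathbf M_a$ for $a=1,2$, and by $\boldsymbol\Delta\mathbf M_3$ for $a=3$. It preserves their class. Since $\mathbf N^2=\mathbf N$, it multiplies the decoy masses by $\mathbf M_a\otimes\mathbf N$.

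Choose $\omega=a_1\cdots a_k$ with $\rho=2p(\omega)>1$, and set

$$
\mathbf W_j=\mathbf S^{L+3}\boldsymbol\Pi\,(\mathbf U_{a_1}\cdots\mathbf U_{a_k}\mathbf U_3)^j.
$$

We have $\mathbf e_s^\top\mathbf M_\omega\boldsymbol\Delta\mathbf M_3=\rho\,\mathbf e_s^\top$ and $(1,4)\mathbf N=(1,4)$. So in row $i$ of $\mathbf W_j$, the total masses of the signal and of each decoy are in the ratio $\rho^j:5$. For all probe nodes,

$$
h_i(\mathbf W_j)\ge\frac{\rho^j}{\rho^j+5R}\longrightarrow1.
$$

By Lemma A.5, $\mathbf W_j$ is a limit of hop matrices. Its probe rows have positive sums, so $h_i$ is continuous there. Probe nodes make up at least a fraction $1-1/R$ of the graph, which proves the lemma. ∎

*Proof of Theorem A.1.* Strong connectivity is Lemma A.4, and part 3 is Lemma A.6. If $\sigma\le4/R$ at all probe nodes, then Lemma A.2 gives

$$
h\le \frac1C+\frac6R\le\frac1C+\varepsilon. \tag{3}
$$

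With Lemma A.3, this proves part 2. In $G$ the matrix $\mathbf A/d$ is doubly stochastic, and the first step from a probe is a signal step with probability at most $1/b$. So $\sigma\le1/b$, which proves part 1.

The lower bounds in part 4 follow from Lemma A.2, since $(1-\frac1R)(\frac1C-\frac1R)\ge\frac1C-\varepsilon$. For the upper bound we count undirected walks. A probe node meets $d/b$ signal edges. A node over $o_1$ meets $2d$, and every other node meets at most $3d/2$. Nodes over $o_1$ are not adjacent to each other, and $3d^2\le(2d-1)^2$. So at most $2(d/b)(2d-1)^{k-1}$ walks of length $k$ from a probe node use only signal edges. There are at least $(2d-1)^k$ walks in total. Thus $\sigma\le2/b$, and (3) applies. ∎

### A.4 The Gain from Direction

The formal version of Theorem 4.2 is as follows.

**Theorem A.7.** *From an automaton one can compute an oriented graph with two classes of equal size and $0.69\le h_u^{\rm eff}\le0.71$, such that $h^{\rm eff}\le0.61$ if the automaton is negative, and $h^{\rm eff}\ge0.79$ if it is positive.*

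*Proof.* Build $G^-$ with $C=2$ and $\varepsilon=0.01$. Take disjoint copies of $G^-$ and of the graph $F$ of Section 4.1, so that the copies of $F$ hold $2/5$ of the nodes. The homophily of any hop is the corresponding weighted average of its values on $F$ and $G^-$.

By Theorem A.1, every undirected hop has homophily at most $0.4+0.6\cdot0.51=0.706$. The first has homophily at least $0.4\cdot0.99+0.6\cdot0.49=0.69$. In the negative case, $h^{\rm eff}\le0.4\cdot0.75+0.6\cdot0.51=0.606$. In the positive case, $h^{\rm eff}\ge0.4\cdot0.5+0.6\cdot0.99=0.794$. ∎

### A.5 Cutting the Edge

The formal version of Theorem 4.4 uses the same graph $G$.

**Theorem A.8.** *Cut the edge $u\to v$ of $G$, and give both new nodes type $g$ and label 1. Under mean aggregation, the resulting graph has $h^{\rm eff}\le1/C+\varepsilon$ if the automaton is negative, and $h^{\rm eff}\ge1-\varepsilon$ if it is positive.*

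*Proof.* All old nodes keep in- and out-degree $d$, so every step from an old node has weight $1/d$. In particular, Lemma A.3 still holds.

Consider the groups in the proof of Lemma A.2. A group is exactly uniform over the classes if its last non-signal step leaves an old node. Otherwise this step lands on $u$ or $v$, which meet no signal edge. The walk then ends with $u,v',u$ or with $v,u',v$. Such an ending has weight $1/d$, whereas all two-step continuations from $u$, respectively $v$, with the same pattern have total weight 1. Hence $h_i\le1/C+1/d+\sigma$ at probe nodes. The other nodes form a fraction at most $2/R$ of the graph. In the negative case this gives $h^{\rm eff}\le1/C+7/R$.

For the positive case, let $\mathbf S$ be the GCN matrix of the cut graph. Let $\boldsymbol\Lambda$ be diagonal, with entries $\sqrt d$ at old nodes and 1 at new nodes. Then

$$
\mathbf P_\to=\boldsymbol\Lambda^{-1}\mathbf S\boldsymbol\Lambda,\qquad \mathbf P_\leftarrow=\boldsymbol\Lambda^{-1}\mathbf S^\top\boldsymbol\Lambda.
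$$

We repeat the proof of Lemma A.5. The sink $v'$ joins the component $V_*$. The source $u'$ has in-degree zero, so a vector whose norm is preserved by $\mathbf S$ vanishes at $u'$. Applied to $\mathbf x$ and $\mathbf S\mathbf x$, this gives $x_{u'}=0$ and $\lambda=(\mathbf S\mathbf x)_{u'}=0$. The rest of that proof is unchanged.

Since $\boldsymbol\Pi$ commutes with $\boldsymbol\Lambda$, we obtain $(\mathbf P_\leftarrow^2\mathbf P_\to^2)^T\to\boldsymbol\Pi$. The proof of Lemma A.6 now gives $h^{\rm eff}\ge1-2/R$. ∎

## B Analysis of the Computable Cases

### B.1 Two Hops

Let $\mathbf L$ be the $n\times C$ one-hot label matrix, and put $\mathbf L_\to=\mathbf D_\to^{1/2}\mathbf L$ and $\mathbf L_\leftarrow=\mathbf D_\leftarrow^{1/2}\mathbf L$. For a product $\mathbf W_1\cdots\mathbf W_k$ of the GCN matrices $\mathbf S,\mathbf S^\top$, define the degree-weighted homophily

$$
\tilde h=\tfrac1m\operatorname{tr}\big(\mathbf L_1^\top\mathbf W_1\cdots\mathbf W_k\mathbf L_2\big).
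$$

Here $\mathbf L_1$ is $\mathbf L_\to$ if $\mathbf W_1=\mathbf S$ and $\mathbf L_\leftarrow$ otherwise, while $\mathbf L_2$ is $\mathbf L_\leftarrow$ if $\mathbf W_k=\mathbf S$ and $\mathbf L_\to$ otherwise. Unlike $h$, this quantity does not rescale rows that have lost weight.

Let $\boldsymbol\pi_i^\to,\boldsymbol\pi_i^\leftarrow$ be the label distributions of the out- and in-neighbours of $i$. Put $\tau_\to=\frac1m\sum_id_i^\to\|\boldsymbol\pi_i^\to\|^2$, and define $\tau_\leftarrow$ likewise. Terms involving a zero degree are omitted. Let $h_E$ be the fraction of edges with equally labelled ends.

**Theorem B.1.** *On every directed graph with $m\ge1$, we have $\sup\tilde h=\max\{h_E,\tau_\to,\tau_\leftarrow\}$, attained within two hops. If the graph is oriented, its undirected version has the same $h_E$, and the common value $\tau_u$ of its two $\tau$'s satisfies*

$$
\frac{\tau_\to+\tau_\leftarrow}2-\tau_u=\frac1{2m}\sum_i\frac{d_i^\to d_i^\leftarrow}{d_i^\to+d_i^\leftarrow}\,\|\boldsymbol\pi_i^\to-\boldsymbol\pi_i^\leftarrow\|^2\ge0.
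$$

*Proof.* Both 1-hop matrices give $h_E$. Moreover $\|\mathbf S\mathbf L_\leftarrow\|_F^2=m\tau_\to$ and $\|\mathbf S^\top\mathbf L_\to\|_F^2=m\tau_\leftarrow$. So $\mathbf S^\top\mathbf S$ gives $\tau_\to$, and $\mathbf S\mathbf S^\top$ gives $\tau_\leftarrow$. The computation (2) shows $\|\mathbf S\|_2\le1$ on any graph. Hence, for $k\ge2$,

$$
m\tilde h\le\|\mathbf W_1^\top\mathbf L_1\|_F\,\|\mathbf W_k\mathbf L_2\|_F\le m\max\{\tau_\to,\tau_\leftarrow\}.
$$

The undirected version has $2m$ directed edges, and merges the two neighbourhoods of each node. The last claim follows by applying, at each node, the identity

$$
\alpha\|\mathbf x\|^2+\beta\|\mathbf y\|^2-\frac{\|\alpha\mathbf x+\beta\mathbf y\|^2}{\alpha+\beta}=\frac{\alpha\beta}{\alpha+\beta}\|\mathbf x-\mathbf y\|^2. \qquad∎
$$

*Proof of Theorem 3.1.* On a $d$-regular graph, $\mathbf S=\mathbf A/d$ is doubly stochastic and $m=nd$. So $\tilde h=h$, and Theorem B.1 applies. ∎

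### B.2 Undirected Graphs

*Proof of Theorem 3.2.* Assume $\varepsilon\le1$. We evaluate $k=1$ directly, and treat $k=2t+r$ with $t\ge1$ separately for $r=0$ and $r=1$.

For a node $i$, restrict $\mathbf A_u$ to its component. Let $\mu_1>\mu_2>\cdots$ be the distinct positive eigenvalues of $\mathbf A_u^2$ there, with spectral projections $\mathbf E_j$. Put

$$
g_i(t)=\sum_j(\mu_j/\mu_1)^t\,\mathbf e_i^\top\mathbf E_j\mathbf A_u^r\mathbf 1.
$$

Define $f_i$ in the same way, with the indicator of class $y_i$ in place of $\mathbf 1$. Then $h_i(\mathbf A_u^{2t+r})=f_i(t)/g_i(t)$. By Cauchy–Schwarz, the absolute values of the coefficients in either sum add up to at most $n^2$. So $|f_i|,|g_i|\le n^2$ on the half-plane $\operatorname{Re}t\ge0$.

Scale the Perron vector $\mathbf x$ of the component to have largest entry 1. Adjacent entries differ by a factor of at most $n$, so $x_i\ge n^{-n}$. Since $\mathbf A_u^r\mathbf 1\ge\mathbf x$, we get $g_i(t)\ge n^{-n}$ at positive integers. At such points, changing $f_i$ and $g_i$ by at most $\delta=\varepsilon n^{-n}/8$ changes their ratio by at most $\varepsilon/2$.

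Distinct roots of an integer polynomial are separated by at least $2^{-\mathrm{poly}}$, the polynomial being in its degree and bit size [16]. Hence $\mu_2/\mu_1\le1-2^{-\mathrm{poly}(n)}$ whenever $\mu_2$ exists. We can therefore compute a power of two $T^*$, of polynomial bit length, beyond which every $f_i$ and $g_i$ varies by at most $\delta$. At a cost of $\varepsilon/2$, we may restrict to $t\le T^*$.

Cover $[1,T^*]$ by polynomially many intervals $[T,2T]$. On each, expand $f_i$ and $g_i$ in the variable $\zeta=2t/(3T)-1$. The functions are bounded by $n^2$ for $|\zeta|\le1$, so their Taylor coefficients are bounded by $n^2$. The interval corresponds to $|\zeta|\le1/3$. Truncating at degree $O(\log(n/\delta))$ and rounding the coefficients gives rational polynomials $\hat f_i,\hat g_i$ with error at most $\delta$. This needs eigenvalues, projections, logarithms and exponentials to polynomially many bits only, so it takes polynomial time.

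The rational function $\frac1n\sum_i\hat f_i/\hat g_i$ has polynomial degree and bit size. It is within $\varepsilon/2$ of the homophily at every integer of the interval. Unless it is constant, its maximum over these integers is attained at an endpoint, or within distance 1 of a real pole or critical point. Real root isolation finds these candidates in polynomial time. We return the largest value found. ∎

### B.3 Mean Aggregation on Strongly Connected Graphs

We first show that positive entries cannot become small.

**Lemma B.2.** *For a strongly connected graph, one can compute $\theta>0$ such that every positive entry of every product of $\mathbf P_\to$ and $\mathbf P_\leftarrow$ is at least $\theta$.*

*Proof.* By Perron–Frobenius theory, the nodes split into cyclic classes, with all edges leading from one class to the next. There is a $K$ such that each column of $\mathbf P_\to^K$ and of $\mathbf P_\leftarrow^K$ has a whole cyclic class as its support. We find $K$ by search.

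Fix a column of a product, and build it from the right: $\mathbf x_0=\mathbf e_j$, and $\mathbf x_t$ is $\mathbf P_\to\mathbf x_{t-1}$ or $\mathbf P_\leftarrow\mathbf x_{t-1}$. Let $X_t$ be the support of $\mathbf x_t$, which lies in one cyclic class. The *height* at time $t$ is the number of factors $\mathbf P_\to$ applied so far, minus the number of factors $\mathbf P_\leftarrow$.

Every directed walk, including one of length zero, extends to a two-sided infinite directed walk, along which any pattern can be followed. So a product that raises the height by $k\ge0$ is positive wherever $\mathbf P_\to^k$ is, and likewise for $\mathbf P_\leftarrow^k$. In particular, the supports at successive visits to one height are nested and increasing.

Call step $t$ *lossy* if some node of $X_t$ averages over a node outside $X_{t-1}$. A lossy step divides the least positive entry by at most $n$. Other steps do not decrease it.

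Suppose step $t$ is lossy, and let $t'$ be the next step between the same two heights, if there is one. It goes in the opposite direction, starting from $X_{t'-1}\supseteq X_t$. So $X_{t'}$ contains every node over which a node of $X_t$ averaged at step $t$, and hence $X_{t'}\supsetneq X_{t-1}$. The support at a given height grows at most $n-1$ times. Therefore at most $2(n-1)+1<2n$ lossy steps occur between any two adjacent heights.

As soon as two visited heights differ by $K$, the support is a whole cyclic class. It then remains one, and no later step is lossy. Until then, at most $K$ pairs of adjacent heights are used. So $\theta=n^{-2nK}$ works. ∎

We use Simon's theorem [13] in the following form. Given a morphism from words to a finite semigroup $\mathcal M$, every nonempty word has a factorization tree of height at most $9|\mathcal M|$ with these properties: the leaves are letters, every other node is the concatenation of its children, and whenever a node has more than two children, they all have the same idempotent image.

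*Proof of Theorem 4.3.* Map each product to its support, a Boolean matrix. Let $\|\cdot\|_\infty$ be the largest absolute row sum. We compute, by induction on $j$, a bound $\Gamma(j,\delta)$ such that every product with a tree of height at most $j$ is within $\delta$ of a product of length at most $\Gamma(j,\delta)$. We start with $\Gamma(0,\delta)=1$.

Choose $q\ge1$ with $4(1-\theta)^q\le\delta/2$. Suppose the root has more than $2q$ children. Their common support is an idempotent relation without empty rows. It is transitive, so each of its closed communicating classes is complete, and every node has an edge into such a class.

Consider the Markov chain whose successive steps are the children. By Lemma B.2, the first $q$ steps bring it into a closed class, except with probability at most $(1-\theta)^q$. The middle steps keep it in that class. Each of the last $q$ steps contracts total variation distance on the class by a factor $1-\theta$. So deleting the middle children changes the product by at most $4(1-\theta)^q\le\delta/2$.

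In all cases at most $2q$ children remain. Approximate each to within $\delta/(4q)$ by induction. Stochastic matrices have norm 1, so the errors add, and we may take

$$
\Gamma(j,\delta)=2q\,\Gamma\big(j-1,\delta/(4q)\big).
$$

For stochastic matrices, $|h(\mathbf W)-h(\mathbf W')|\le\|\mathbf W-\mathbf W'\|_\infty$. Maximizing $h$ over all products of length at most $\Gamma(9\cdot2^{n^2},\varepsilon)$ therefore gives $h^{\rm eff}$ to within $\varepsilon$. ∎
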